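# Control by Adding Players to Shift the Balance of Power in Weighted Voting Games Is Undecidable for an Unlimited Supply of Newcomers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control by adding players from a finite pool to a weighted voting game, so as to change or maintain a player's power, is known to be $\mathrm{NP}^{\mathrm{PP}}$-complete. We ask what happens when any number of newcomers may join, with weights from a given finite list, and the goal concerns the ratio of two old players' power. If the quota stays fixed, we show that it is undecidable whether this ratio can be increased, decreased, nonincreased, nondecreased, or maintained. This holds for both the Penrose–Banzhaf and the Shapley–Shubik index, already with nine admissible weights. With $d$ weights, maintaining the ratio is equivalent to Hilbert's tenth problem in $d$ unknowns over the natural numbers. For the Shapley–Shubik index, the first four goals remain undecidable when decisions are made by simple majority before and after the enlargement.

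## 1 Introduction

Weighted voting games (WVGs) describe councils and shareholder meetings in which a motion passes once its supporters' total weight reaches a quota. Since weight is an unreliable guide to influence, players are compared by power indices. We consider the Shapley–Shubik index [15] and the probabilistic Penrose–Banzhaf index [2].

Brams and Affuso [1] observed that admitting new members can benefit an old one. Rey and Rothe [14] asked how hard it is to exploit such effects: given a pool of candidates and a budget, can a player's power be increased, decreased, nonincreased, nondecreased, or maintained? Kaczmarek and Rothe [8] proved all five problems $\mathrm{NP}^{\mathrm{PP}}$-complete for both indices. They later obtained the same classification for several problems of deleting players [9], and they have also studied control when the quota changes in proportion to the total weight [7].

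These problems take a list of all potential newcomers as input. A treaty or a company charter, however, may fix only the *classes* of membership, each with its voting weight, and leave the number of future members open. Founders of such a body must expect their power to be diluted. What they may hope to protect is their standing relative to each other. Is there any enlargement that shifts the balance between two given founders?

The effect of enlargement on the balance among old members has been studied experimentally [12]. The ratio of two players' power is also the subject of Penrose's limit theorem, proved in special cases by Lindner and Machover [10], which concerns the limit of this ratio as more and more players join. Our question is whether the ratio ever moves in a given direction from its initial value.

We show that no algorithm answers this question.

- With a fixed quota, all five goals are undecidable for both indices, already with nine admissible weights (Theorem 6).
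- Under simple majority, the four goals other than maintaining are undecidable for the Shapley–Shubik index, with a constant number of admissible weights (Theorem 7).

We know of no earlier undecidability result for power indices in WVGs. Both departures from the model of [8, 14] are needed. With a budget, exhaustive search decides our problems, and with an unlimited supply, the five goals for a single player of positive power remain decidable (Proposition 2).

Our weight gadget adapts the players that Kaczmarek and Rothe [8] use to select coalitions and to adjust their number and size. Equalizing coalition sizes also appears in the work of Faliszewski and Hemaspaandra [3]. Reductions from Hilbert's tenth problem to inequalities between counting functions are known for database queries [5] and graph homomorphism densities [4], and our fixed-quota reduction is in that spirit.

Simple majority needs a different idea. The relevant coalitions then contain unboundedly many newcomers, and their number is no longer a polynomial. We place the given polynomial in a high-order term of an asymptotic expansion, and we add a penalty that rules out all enlargements for which the expansion is uninformative.

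Section 2 defines the problems, Section 3 provides two tools, and Section 4 presents the results. The full proof of the second tool is in the technical appendix.

## 2 Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, and let $|m|$ be the sum of the entries of a vector $m\in\mathbb N^d$.

**Definition 1.** A *weighted voting game* $\mathcal G$ has a finite player set $N$, weights $w_i\in\mathbb N$, and a positive integer quota $q$. A coalition $S\subseteq N$ *wins* if $w_S=\sum_{i\in S}w_i\ge q$. Player $i\notin S$ is *pivotal* for $S$ if $S\cup\{i\}$ wins and $S$ does not.

**Definition 2.** The *probabilistic Penrose–Banzhaf index* and the *Shapley–Shubik index* of $i$ are
$$\beta(\mathcal G,i)=\sum_S\frac1{2^{|N|-1}},\qquad \varphi(\mathcal G,i)=\sum_S\frac{|S|!\,(|N|-1-|S|)!}{|N|!},$$
where $S$ ranges over the coalitions for which $i$ is pivotal.

Let $\Pr_t$ refer to a random coalition that contains each other player independently with probability $t$. Then $\beta(\mathcal G,i)=\Pr_{1/2}[i\text{ is pivotal}]$, and the beta integral gives Owen's formula [13]:
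$$\varphi(\mathcal G,i)=\int_0^1\Pr\nolimits_t[i\text{ is pivotal}]\,dt.\tag{1}$$

Given distinct positive integers $W_1,\dots,W_d$, the *admissible weights*, an *enlargement* is a nonzero vector $m\in\mathbb N^d$. The game $\mathcal G_m$ arises from $\mathcal G$ by adding $m_i$ players of weight $W_i$ for each $i$. We consider two rules for its quota. Under the *fixed-quota rule*, $\mathcal G_m$ has the same quota as $\mathcal G$. Under *simple majority*, a coalition wins in either game exactly if it holds more than half of that game's total weight.

For each rule and each $\mathrm{PI}\in\{\beta,\varphi\}$, we define the following problem.

> **Unlimited-Control-to-Increase-Relative-PI**
>
> **Given:** A WVG $\mathcal G$, two players $p$ and $r$ of positive power, and a list of admissible weights.
>
> **Question:** Is there an enlargement $m$ with $\mathrm{PI}(\mathcal G_m,p)\cdot\mathrm{PI}(\mathcal G,r)>\mathrm{PI}(\mathcal G,p)\cdot\mathrm{PI}(\mathcal G_m,r)$?

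Replacing $>$ by $<$, $\le$, $\ge$, or $=$ gives the goals of decreasing, nonincreasing, nondecreasing, and maintaining. In our reductions, $r$ has positive power in every $\mathcal G_m$, so the question compares two well-defined ratios. Normalizing the Penrose–Banzhaf index does not affect these ratios.

All these problems belong to RE, the class of recursively enumerable sets. Completeness and equivalence refer to computable many-one reductions. Undecidability therefore does not depend on whether weights are written in binary or in unary.

Let $\mathrm{H10}(d)$ be the problem of whether a given polynomial in $\mathbb Z[y_1,\dots,y_d]$ has a root in $\mathbb N^d$. We use the nine-unknowns form of the Davis–Putnam–Robinson–Matiyasevich theorem [11].

**Theorem 1** (Matiyasevich; see Jones [6]). *For every recursively enumerable set $A\subseteq\mathbb N$, there is an integer polynomial $f$ such that $a\in A$ if and only if $f(a,y_1,\dots,y_9)=0$ has a solution in $\mathbb N^9$. Hence $\mathrm{H10}(d)$ is RE-complete for $d\ge9$.*

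An unlimited supply does not by itself cause undecidability.

**Proposition 2.** *For both rules, both indices, and all five goals, it is decidable whether some enlargement achieves the goal for the index of a single player $p$ of positive power.*

*Proof.* Some admissible weight is used at least $|m|/d$ times. Once the membership of all other players is fixed, $p$ is pivotal for at most $w_p$ values of the number of these newcomers in the coalition. By the standard bound on binomial probabilities, each value has probability at most $(t(1-t)|m|/d)^{-1/2}$. Both indices of $p$ are thus at most $\pi w_p\sqrt{d/|m|}$. So every enlargement beyond a computable size decreases $p$'s power, and the others can be checked one by one. ∎

## 3 Transforming Polynomials to Weight Vectors

In our games, $p$ has weight $2$ and $r$ has weight $1$, so only three consecutive coalition weights matter to them. Our first tool prescribes how often these weights occur.

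**Lemma 3.** *Let $H\ge1$, and let $\gamma^+,\gamma^-:\mathbb Z^2\to\{0,\dots,2^H-1\}$ vanish outside a given set of $\rho$ pairs $(u,a)$, all with $H\le a\le a^*$. For every $n_O>a^*+(3\rho+2)H$, one can compute a set $O$ of $n_O$ players with positive weights, and positive integers $G$ and $Y$ with $w_O>2Y$, such that for all integers $u$ and $a$,*
$$\bigl|\{S\subseteq O: |S|=a,\ w_S+Gu-Y=\delta\}\bigr|=\begin{cases}\gamma^+(u,a)&\text{if }\delta=0,\\ \gamma^-(u,a)&\text{if }\delta\in\{-1,1\}.\end{cases}$$

*Proof.* We first assign preliminary weights $y_i$. Put $Y_0=2\cdot3^{H+a^*}$. The set $O$ consists of four groups.

- For $0\le i<H$, there are two *twins* of preliminary weight $3^i$.
- For $0\le i<a^*$, there is one *helper* of preliminary weight $3^{H+i}$.
- For each triple $(u,a,\delta)$ and each power $2^e$ in the binary expansion of the number required for it, there is a *selector* with label $(u,a,\delta)$ and preliminary weight
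$$Y_0-\sum_{0\le i<e}3^i-\sum_{0\le i<a-1-e}3^{H+i}.$$
- The remaining players, of whom there is at least one, are *idle* and have preliminary weight $Y_0+1$.

Twins and helpers together weigh less than $Y_0/2$, and each selector weighs more than $Y_0/2$. A set $S$ with $y_S=Y_0$ therefore contains exactly one selector and no idle player. By uniqueness of ternary expansions, its other members are one twin from each of the first $e$ pairs and the first $a-1-e$ helpers. So this selector lies in exactly $2^e$ such sets, all of size $a$.

Let $u^*\ge0$ be an upper bound on the values $u$ in the labels, and put
$$J=2n_O+3,\qquad G=J(y_O+1),\qquad Y=JY_0+1+Gu^*.$$
Player $i$ gets weight $Jy_i$. A selector with label $(u,a,\delta)$ gets an additional $\delta+1+G(u^*-u)$. An idle player gets an additional $G(2u^*+2)$, which ensures $w_O>2Y$.

Modulo $G$, the number $w_S+Gu-Y$ equals $J(y_S-Y_0)+\eta$ for some $\eta$ with $|\eta|\le J-3$. This expression has absolute value at most $G-3$. Hence $|w_S+Gu-Y|\le1$ forces $y_S=Y_0$. If the selector in $S$ has label $(u',a,\delta)$, then $w_S+Gu-Y=\delta+G(u-u')$, and the lemma follows. ∎

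Our second tool, needed only for simple majority, concerns sums with random signs.

**Definition 3.** Fix positive integers $v_0,\dots,v_d$, called *steps*, and an integer $s\ge1$. Given a multiplicity for each step, draw $X\in[-1,1]$ with density proportional to $(1-x^2)^s$. Conditionally on $X$, give each copy of each step an independent sign $\pm1$ of mean $X$, and let $U$ be the sum of the signed steps.

A *test* is a function $c(u,x)$ that is a polynomial in $x$ for each $u\in\mathbb Z$ and vanishes for all but finitely many $u$. Its *value* at the given multiplicities is $\langle c\rangle_s=\mathbb E[c(U,X)]$.

**Lemma 4.** *Given $f\in\mathbb Z[y_1,\dots,y_\nu]$ of degree at most $D$, let $d=\nu(2D+4)$. One can compute distinct steps $v_0,\dots,v_d$, a positive integer $K$, and for every $s\ge K$ a test $c_s$ with the following properties.*

1. *$c_s(u,x)$ vanishes unless $1\le u\le K$. It has degree at most $K$ in $x$ and integer coefficients of absolute value at most $s^K$.*
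2. *If $f$ has a root in $\mathbb N^\nu$, then $\langle c_s\rangle_s>0$ for some nonzero vector of multiplicities.*
3. *Otherwise, $\langle c_s\rangle_s<0$ for every nonzero vector of multiplicities.*

*Proof sketch.* We expand the value of a test in powers of $1/n$, where $n$ is the multiplicity of $v_0$. Up to a positive factor, any multilinear polynomial in the other multiplicities can be made the leading coefficient. A special quadratic expression can be obtained as well. We use it to force groups of multiplicities to be equal, so that a multilinear polynomial in the next coefficient can simulate $f$. Finally, we subtract a nonnegative test that absorbs all error terms and is negligible as $n\to\infty$. The appendix gives the full proof.

## 4 Undecidability of Control by Adding Players to a Weighted Voting Game

We start with the fixed-quota rule, where the balance between two players can follow the sign of any polynomial that vanishes at the origin.

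**Theorem 5.** *Given $P\in\mathbb Z[m_1,\dots,m_d]$ with $P(0)=0$, one can compute a WVG $\mathcal G$, players $p$ and $r$, and $d$ admissible weights such that, under the fixed-quota rule, for all $m\in\mathbb N^d$,*
$$\frac{\beta(\mathcal G_m,p)}{\beta(\mathcal G_m,r)}=\frac{\varphi(\mathcal G_m,p)}{\varphi(\mathcal G_m,r)}=2+\frac{P(m)}{P^-(m)},$$
*where $P^-$ is a polynomial that is positive on $\mathbb N^d$.*

*Proof.* Let $D\ge1$ bound the degree of $P$. Write $P(m)=\sum_{|\alpha|\le D}P_\alpha\binom m\alpha$ with integers $P_\alpha$, where $\binom m\alpha=\prod_i\binom{m_i}{\alpha_i}$. Put
$$P^\pm_\alpha=1+\max\{\pm P_\alpha,0\},\qquad P^\pm(m)=\sum_{|\alpha|\le D}P_\alpha^\pm\binom m\alpha .$$
Then $P=P^+-P^-$, and $P^\pm\ge1$ on $\mathbb N^d$.

Let $v_i=(D+1)^d+(D+1)^{i-1}$ and $u_\alpha=\sum_i\alpha_iv_i$. If $|\alpha|\le D$ and $u_{\alpha'}=u_\alpha$ for some $\alpha'\in\mathbb N^d$, then $|\alpha'|\le D$ because $u_\alpha<(D+1)^{d+1}$. Comparing digits in base $D+1$ then gives $\alpha'=\alpha$.

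Choose $H$ with $2^H>\max P^\pm_\alpha$, and apply Lemma 3 to
$$\gamma^\pm(u_\alpha,\,H+D-|\alpha|)=P^\pm_\alpha\qquad(|\alpha|\le D),$$
with all other values zero. The game $\mathcal G$ consists of $O$, player $p$ of weight $2$, and player $r$ of weight $1$. Its quota is $Y+2$, and the admissible weights are $Gv_1,\dots,Gv_d$.

Consider a coalition $C$ in $\mathcal G_m$ that contains neither $p$ nor $r$. It contributes to their indices in three cases.

**Case 1:** $w_C=Y+1$. Both $p$ and $r$ are pivotal for $C$.

**Case 2:** $w_C=Y$. Player $p$ is pivotal for $C$ and for $C\cup\{r\}$.

**Case 3:** $w_C=Y-1$. Player $p$ is pivotal for $C\cup\{r\}$, and $r$ is pivotal for $C\cup\{p\}$.

By Lemma 3, Case 2 occurs $P^+(m)$ times, and each of the other cases occurs $P^-(m)$ times. All these coalitions $C$ have size $H+D$. Let $\omega>0$ be the sum of the coefficients that the index assigns in $\mathcal G_m$ to the sizes $H+D$ and $H+D+1$. Then
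$$\mathrm{PI}(\mathcal G_m,p)=\omega\,(P^+(m)+P^-(m)),\qquad \mathrm{PI}(\mathcal G_m,r)=\omega\,P^-(m),$$
which proves the theorem. ∎

**Theorem 6.** *Consider the fixed-quota rule with $d$ admissible weights, and let $\mathrm{PI}\in\{\beta,\varphi\}$.*

*(a) For $d\ge9$, all five problems of unlimited control of relative PI are RE-complete.*

*(b) For every $d\ge1$, the problem of maintaining is equivalent to $\mathrm{H10}(d)$.*

*(c) For $d=1$, all five problems are decidable.*

*Proof.* Let $f$ be an instance of $\mathrm{H10}(d)$. If $f(0)=0$, replace $f$ by the zero polynomial. Now $f$ has a root exactly if it has a nonzero root. Apply Theorem 5 to

- $P=|m|\,f(m)$ for maintaining,
- $P=|m|\,(1-2f(m)^2)$ for increasing and nondecreasing, and
- $P=|m|\,(2f(m)^2-1)$ for decreasing and nonincreasing.

In each case, the successful enlargements are precisely the nonzero roots of $f$. This proves one direction of (b) and, by Theorem 1, also (a).

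Conversely, take any instance of one of our problems. A losing coalition contains fewer than $q$ newcomers. So the number of size-$a$ coalitions for which $p$ is pivotal is a computable polynomial in $m$, which is zero for $a>|N|+q$. The same holds for $r$.

For $\beta$, the powers of two cancel from the question. For $\varphi$, the coefficient of size $a$ is $a!/(n(n-1)\cdots(n-a))$ with $n=|N|+|m|$, and these denominators are positive when $|m|>q$. After clearing denominators, the question for $|m|>q$ thus compares a computable integer polynomial $P(m)$ with zero. The finitely many other enlargements can be checked directly.

For $d=1$, the comparison is decidable, which gives (c). Finally, $P$ has a root $m\in\mathbb N^d$ with $|m|>q$ exactly if $\prod_{|\alpha|=q+1}P(y+\alpha)$ has a root in $\mathbb N^d$. This completes (b). ∎

We now turn to simple majority.

**Theorem 7.** *Under simple majority, the problems of unlimited control to increase, nondecrease, decrease, and nonincrease relative $\varphi$ are RE-complete. This holds even if the number of admissible weights is bounded by a suitable absolute constant.*

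*Proof.* We reduce from $\mathrm{H10}(9)$. By Theorem 1, we may assume that the degree of the given polynomial $f$ is bounded by an absolute constant. Lemma 4 then yields a constant number of steps $v_0,\dots,v_d$, a number $K$, and tests $c_s$.

Substituting $x=t-(1-t)$ and $1=t+(1-t)$, write
$$c_s(u,2t-1)=\sum_{i=0}^K\gamma_{u,i}\,t^i(1-t)^{K-i}.$$
The $\gamma_{u,i}$ are integers of absolute value at most $(K+1)2^Ks^K$. For $0\le u,i\le K$, put
$$\gamma^\pm(u,\,s+i-1)=1+\max\{\pm\gamma_{u,i},0\},$$
and let all other values be zero. These values have at most $H=O(\log s)$ bits, with a constant depending only on $K$. We can therefore find and fix $s\ge K$ with $s>(3(K+1)^2+2)H$. Lemma 3 now applies with $a^*=s+K-1$ and $n_O=2s+K-1$.

The game $\mathcal G$ consists of

- player $p$ of weight $2$ and player $r$ of weight $1$,
- the players in $O$, and
- a player $z$ of weight $w_O-2Y$.

The admissible weights are $2Gv_0,\dots,2Gv_d$.

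Let $N'$ be the set of all players of $\mathcal G_m$ except $p$ and $r$. For $C\subseteq N'$, let $\sigma=w_C-w_{N'\setminus C}$, which is even. The values $\sigma=2,0,-2$ have the effects described in Cases 1, 2, and 3 above, respectively, and other values contribute nothing. By (1),
$$\varphi(\mathcal G_m,r)=\int_0^1\bigl((1-t)\Pr\nolimits_t[\sigma=2]+t\Pr\nolimits_t[\sigma=-2]\bigr)\,dt,$$
$$\varphi(\mathcal G_m,p)-\varphi(\mathcal G_m,r)=\int_0^1\Pr\nolimits_t[\sigma=0]\,dt .$$
Replacing $C$ by its complement and $t$ by $1-t$ shows that, in both integrals, the coalitions containing $z$ contribute exactly half.

Suppose $z\in C$, and let $S=C\cap O$. Give a newcomer the sign $+1$ if it is in $C$ and $-1$ otherwise, and let $U$ be the signed sum of the newcomers' steps. Then
$$\sigma=2(w_S+GU-Y).$$
Since $O\cup\{z\}$ has $2s+K$ members, Lemma 3 shows that the two integrals equal $2I^-$ and $2I^+$, respectively, where
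$$I^\pm=\int_0^1\sum_{u,i=0}^K\gamma^\pm(u,s+i-1)\,t^{s+i}(1-t)^{s+K-i}\Pr\nolimits_t[U=u]\,dt .$$
Consequently,
$$\varphi(\mathcal G_m,p)-2\varphi(\mathcal G_m,r)=2(I^+-I^-)=\frac{2\,(s!)^2}{(2s+1)!}\,\langle c_s\rangle_s.\tag{2}$$

We may assume $K\ge\sum_iv_i$. Then $0\le U\le K$ always has positive probability, so $p$ and $r$ always have positive power. Without newcomers, $U=0$ and (2) vanishes. The initial ratio is therefore $2$.

We claim that $f$ has a root if and only if we have constructed a yes-instance, both for increasing and for nondecreasing.

*Only if:* If $f$ has a root, then by Lemma 4 and (2), some enlargement raises the ratio above $2$.

*If:* If $f$ has no root, then by Lemma 4 and (2), every enlargement lowers the ratio strictly below $2$.

Exchanging $\gamma^+$ and $\gamma^-$ changes the sign in (2), which settles decreasing and nonincreasing. ∎

**Corollary 8.** *For each problem in Theorems 6(a) and 7, no computable function of the instance bounds the least number of newcomers needed in a yes-instance.*

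*Proof.* Such a bound would make exhaustive search a decision procedure. ∎

## 5 Conclusions

When a voting body fixes the admissible weights of future members but not their number, no algorithm can tell whether the balance between two founders is safe. We have shown this for both indices and all five goals under a fixed quota, and for the Shapley–Shubik index and four goals under simple majority.

Under simple majority, the Penrose–Banzhaf index and the goal of maintaining remain open. Our quadratic test uses the dependence of the Shapley–Shubik coefficients on coalition size, so the former would need another idea. Qualified majorities are open as well. Our games also have very many old players, and it would be interesting to know how few suffice for undecidability.

## Technical Appendix

*Proof of Lemma 4.* Put
$$k=2D+4,\qquad d=\nu k,\qquad E=2k+d+4,\qquad F=E(2E+6),$$
and assume $s\ge F$. Write $n$ for the multiplicity of $v_0$ and $m=(m_1,\dots,m_d)$ for the other multiplicities. Let $L=2s+k+|m|$, and abbreviate $\langle c\rangle_s$ by $\langle c\rangle$.

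The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, these constants and those implicit in $O(\cdot)$ are computable from $f$ and $D$ and do not depend on $s$, $n$, or $m$. We write $\mathbb E_0$ for expectation over independent uniform signs, and $[z^e]$ for the coefficient of $z^e$.

### Step 1: Making the polynomial multilinear

Let
$$h(y)=(1-2f(y)^2)(1+|y|)^4 .$$
On $\mathbb N^\nu$, we have $|h(y)|\ge(1+|y|)^4$, and $h(y)>0$ exactly at the roots of $f$.

Split $\{1,\dots,d\}$ into $\nu$ blocks of size $k$. In each monomial of $h$, replace $y_j^e$ by the product of the first $e$ variables $m_i$ of block $j$. This gives a multilinear polynomial $\tilde h(m)$ of degree at most $k$. Call $m$ *diagonal* if it is constant on each block. If its values on the blocks are $y_1,\dots,y_\nu$, then $\tilde h(m)=h(y)$.

Let $Q_i(m)$ be the average of $(m_i-m_{i'})(m_i-m_{i''})$ over all pairs of distinct indices $i',i''\ne i$ in the block of $i$. Then $Q_i-m_i^2$ is multilinear, and $Q_i$ vanishes at diagonal vectors.

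Let $V(m)$ be the sum of $(m_i-m_{i'})^2$ over all unordered pairs in a common block. Expanding gives $\sum_iQ_i=V/(k-1)$, and $|Q_i|\le V$. Hence, for $\tau>0$,
$$\Bigl|\frac{T_i}\tau-1\Bigr|\le\frac1{2kd}\ \text{ for all }i\quad\Longrightarrow\quad\sum_iT_iQ_i(m)\ge\frac{\tau V(m)}{2k}.\tag{3}$$

### Step 2: Choosing the steps and periodic functions

Choose pairwise coprime odd integers $\mu_1,\dots,\mu_d\ge3$ such that, with $\tau=\tan^2(\pi/\mu_1)$, every ratio $\tan^2(\pi/\mu_i)/\tau$ is within $1/(4kd)$ of $1$. The numbers $\mu_i=1+2\,d!\,(M+i)$ work for large $M$. The steps are
$$v_0=g=2\prod_{l=1}^d\mu_l,\qquad v_i=\prod_{l\ne i}\mu_l\quad(1\le i\le d).$$

Let $\mathcal F_i$ be the space of functions $\psi:\mathbb Z\to\mathbb Q$ satisfying
$$\sum_{l=0}^{\mu_i-1}(-1)^l\psi(u+l)=0\quad\text{for all }u.\tag{4}$$
These are the rational-valued linear combinations of the functions $\exp(\mathrm i\theta u)$, where $\theta=\pi l/\mu_i$ with $l$ odd and $|l|<\mu_i$. In particular, $\psi(u+\mu_i)=-\psi(u)$.

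Define commuting operators
$$(A\psi)(u)=\frac{\psi(u+1)+\psi(u-1)}2,\qquad(\Delta\psi)(u)=\frac{\psi(u+1)-\psi(u-1)}2 .$$
Their eigenvalues $\cos\theta$ and $\mathrm i\sin\theta$ are nonzero, so $B=A^{-1}\Delta$ is an invertible operator on $\mathcal F_i$. The operator $A$ preserves even and odd functions, whereas $B$ exchanges them. All eigenvalues of $A$ have absolute value at most $\lambda_i=\cos(\pi/\mu_i)$.

Choose an even $\chi_i\in\mathcal F_i$ close to $\cos(\pi u/\mu_i)$. This is possible because evenness and (4) are rational linear conditions. Put
$$\alpha_i(m_i)=(A^{m_i}\chi_i)(0),\qquad T_i=T_i(m_i)=-\frac{(A^{m_i}B^2\chi_i)(0)}{\alpha_i(m_i)} .$$
For the cosine itself, these quantities would be $\lambda_i^{m_i}$ and $\tan^2(\pi/\mu_i)$. By the bound on the eigenvalues, a sufficiently good approximation ensures, for all $m_i$ simultaneously, that $\alpha_i(m_i)\ge\lambda_i^{m_i}/2$ and that $T_i$ satisfies the hypothesis of (3). The required accuracy is computable. Let
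$$\alpha(m)=\prod_i\alpha_i(m_i)>0.$$

Let $R_i$ be the sum of the $m_i$ signs attached to step $v_i$. Differentiating $\mathbb E_0[\exp(\mathrm i\theta R_i)]=\cos^{m_i}\theta$ gives, for fixed $\psi\in\mathcal F_i$ and fixed $e$,
$$\bigl|\mathbb E_0[R_i^e\,\psi(R_i)]\bigr|\le C(1+m_i)^e\alpha_i(m_i).\tag{5}$$

Given $\psi_i\in\mathcal F_i$ for $1\le i\le d$, define $\Psi:\mathbb Z\to\mathbb Q$ by
$$\Psi\Bigl(\sum_{i=1}^dv_iu_i\Bigr)=\prod_{i=1}^d\psi_i(u_i).$$
Every integer has such a representation, since $\gcd(v_1,\dots,v_d)=1$. Two representations differ by a vector $(l_i\mu_i)_i$ with $\sum_il_i=0$, so they give the same product. Adding $g/2=v_i\mu_i$ to the argument changes the sign of $\Psi$, so $\Psi$ has period $g$.

### Step 3: Elementary tests

Let $\Psi$ be as above, and let $0\le\ell\le b\le k$. There is a unique rational-valued function $\bar c$ supported on $\{1,\dots,4gF\}$ such that, for every residue $\rho$ modulo $2g$ and all $0\le e<2F$,
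$$\sum_{u\equiv\rho\ (\mathrm{mod}\ 2g)}u^e\,\bar c(u)=\begin{cases}g^b\,\Psi(\rho)&\text{if }e=b,\\0&\text{otherwise.}\end{cases}\tag{6}$$
Indeed, this is a Vandermonde system in each residue class. We call
$$c(u,x)=x^{b-\ell}\,\bar c(u)$$
the *elementary test of order $b$ and depth $\ell$* for $\psi_1,\dots,\psi_d$. We will use finitely many elementary tests, none of which depends on $s$. The next two claims estimate their values.

**Claim 1.** *For all $n$ and $m$, we have $|\langle c\rangle|\le C(1+|m|)^{-F}$.*

*Proof.* Fix $i\ge1$, and let $\zeta^{2v_i}=1$. Then also $\zeta^{2g}=1$. By (4),
$$\sum_{l=0}^{\mu_i-1}(-1)^l\Psi(\rho+lv_i)=0 .$$
Multiply by $\zeta^\rho$ and sum over $\rho$ modulo $2g$. Since $\sum_l(-\zeta^{-v_i})^l\in\{1,\mu_i\}$, we obtain $\sum_\rho\Psi(\rho)\zeta^\rho=0$.

Now (6) gives $\sum_uu^e\bar c(u)\zeta^u=0$ for all $e<2F$. So $(z^{2v_i}-1)^{2F}$ divides $\sum_u\bar c(u)z^u$, and
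$$\Bigl|\sum_u\bar c(u)\exp(-\mathrm i\theta u)\Bigr|\le C\sin^{2F}(v_i\theta).$$
Given $X=x$, the characteristic function of $U$ has absolute value at most $(1-(1-x^2)\sin^2(v_i\theta))^{m_i/2}$. For $m_i\ge1$, Fourier inversion yields
$$\bigl|\mathbb E[\bar c(U)\mid X=x]\bigr|\le C\max_{w\ge0}w^F\exp\bigl(-(1-x^2)m_iw/2\bigr)\le C\bigl((1-x^2)m_i\bigr)^{-F}.$$

The integrals $J_l=\int_{-1}^1(1-x^2)^l\,dx$ satisfy $J_{l-1}/J_l=(2l+1)/(2l)\le3/2$ for $l\ge1$. Thus $\mathbb E[(1-X^2)^{-F}]\le(3/2)^F$. Choosing $i$ with $m_i\ge|m|/d$ proves the claim for $m\ne0$. For $m=0$, it follows because $c$ is bounded. ∎

**Claim 2.** *Let*
$$\kappa=\frac{(2s+1)!}{4^s(s!)^2}\cdot\frac{n^L\,n!}{(n+L+1)!}.$$
*For $n\ge CL^2$,*
$$\langle c\rangle=\kappa\Bigl(\sum_{e=b}^E\Gamma_e\,n^{-e}+O(L^{2E+2}n^{-E-1})\Bigr),$$
*where the $\Gamma_e$ do not depend on $n$ and satisfy*
$$|\Gamma_e|\le CL^{2(e-b)+\ell}\alpha(m),\tag{7}$$
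$$\Gamma_b=[z^\ell]\ (1-z^2)^s\prod_{i=1}^d\bigl(A^{m_i}(1+zB)^{m_i}\psi_i\bigr)(0).\tag{8}$$

The factor $\kappa$ is the same for all elementary tests. It satisfies $0<\kappa\le(2s+1)/(n+L+1)\le1$. For fixed $s$ and $m$, the product $n\kappa$ has a positive limit as $n\to\infty$.

*Proof.* Introduce $k$ auxiliary signs $\xi_1,\dots,\xi_k$ that, given $X$, have mean $X$ and are independent of each other and of all other signs. Let $\xi$ be the product of the first $b-\ell$ of them. Then $\langle c\rangle=\mathbb E[\xi\,\bar c(U)]$.

Let $j$ be the sum of the $n$ signs attached to $v_0$, and put
$$R=\sum_{i=1}^dv_iR_i,\qquad a=\frac12\Bigl(L+\sum_{l=1}^k\xi_l+\sum_{i=1}^dR_i\Bigr).$$
Thus $U=R+gj$, and $a-s$ is the number of positive signs among the $k+|m|$ signs not attached to $v_0$.

Fix a pattern of these $k+|m|$ signs and a value $j\equiv n\pmod2$ with $|j|\le n$. Their joint probability is
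$$\frac{(2s+1)!}{(s!)^2}\binom n{\frac{n+j}2}\int_0^1t^{a+\frac{n+j}2}(1-t)^{L-a+\frac{n-j}2}\,dt=2^{-k-|m|}\,\kappa\,\Omega,$$
where
$$\Omega=\prod_{l=1}^a\Bigl(1+\frac{2l+j}n\Bigr)\prod_{l=1}^{L-a}\Bigl(1+\frac{2l-j}n\Bigr).$$
If $\bar c(R+gj)\ne0$, then $|j|\le CL$. For $n\ge CL^2$, the restriction $|j|\le n$ can therefore be dropped, and
$$\langle c\rangle=\kappa\,\mathbb E_0\Bigl[\xi\sum_{j\equiv n\ (\mathrm{mod}\ 2)}\bar c(R+gj)\,\Omega\Bigr].\tag{9}$$

Write $\Omega=\sum_e\Omega_e(a,L,j)\,n^{-e}$. Here $\Omega_e$ is the $e$th elementary symmetric function of the $L$ numbers $2l\pm j$ above, so $|\Omega_e|\le(CL^2)^e$. The terms with $e>E$ give the stated error.

The $e$th power sum of these numbers is a polynomial in $a,L,j$ of total degree at most $e+1$ and of degree at most $e$ in $j$. By Newton's identities, $\Omega_e$ is a polynomial of total degree at most $2e$ and of degree at most $e$ in $j$. From the product defining $\Omega$, its coefficient of $j^e$ is $[z^e]\,(1+z)^a(1-z)^{L-a}$.

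In (9), the variable $u=R+gj$ runs through the residue class of $R+gn$ modulo $2g$, and $\Psi(R+gn)=\Psi(R)$. Expand $\Omega_e(a,L,(u-R)/g)$ in powers of $u$ and apply (6). For $e\le E$, the coefficient of $n^{-e}$ becomes
$$\Gamma_e=\mathbb E_0\Bigl[\xi\,\Psi(R)\,\frac1{b!}\frac{\partial^b\Omega_e}{\partial j^b}\Bigl(a,L,-\frac Rg\Bigr)\Bigr].$$
This is zero for $e<b$.

For $e\ge b$, the derivative is a polynomial in $L$, the $\xi_l$, and the $R_i$ of total degree at most $2e-b$. Averaging against $\xi$ removes every monomial that does not contain all of $\xi_1,\dots,\xi_{b-\ell}$. What remains has degree at most $2(e-b)+\ell$ in $L$ and the $R_i$. Since $\Psi(R)=\prod_i\psi_i(R_i)$, independence and (5) give (7).

For $e=b$, the derivative divided by $b!$ equals
$$[z^b]\,(1-z^2)^s\prod_\epsilon(1+z\epsilon),$$
where $\epsilon$ runs through the $k+|m|$ signs. Averaging over the auxiliary signs against $\xi$ contributes the factor $z^{b-\ell}$. For a single sign, $\mathbb E_0[(1+z\epsilon)\psi(u+\epsilon)]=(A(1+zB)\psi)(u)$. Applying this $m_i$ times for each $i$ gives (8). ∎

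### Step 4: The main test

We evaluate the leading coefficient (8) in two cases.

**Case 1:** Let $I\subseteq\{1,\dots,d\}$ with $|I|\le b$, and let $\chi_i'\in\mathcal F_i$ be even functions. Take depth $|I|$, with $\psi_i=B^{-1}\chi'_i$ for $i\in I$ and $\psi_i=\chi_i'$ otherwise. For $i\in I$, the function $\psi_i$ is odd, so its factor in (8) has no constant term. Hence
$$\Gamma_b=\prod_{i\in I}m_i\cdot\prod_{i=1}^d(A^{m_i}\chi_i')(0).$$
Taking $\chi_i'=\chi_i$ for all $i$ gives $\alpha(m)\prod_{i\in I}m_i$. Replacing one $\chi_l$ by $-B^2\chi_l$ multiplies this by $T_l$.

**Case 2:** Take depth $2$ and $\psi_i=\chi_i$ for all $i$. No factor in (8) has a linear term, so
$$\Gamma_b=-\alpha(m)\Bigl(s+\sum_i\binom{m_i}2T_i\Bigr).$$

Now use the identity
$$-\sum_iT_iQ_i=-2\Bigl(s+\sum_i\binom{m_i}2T_i\Bigr)+2s-\sum_iT_i\,(Q_i-m_i^2+m_i).$$
Each $Q_i-m_i^2+m_i$ is multilinear of degree at most $2$. So some linear combination $c'$ of elementary tests of order $k-1$ and depth at most $2$ has leading coefficient $-\alpha(m)\sum_iT_iQ_i$. The only coefficient in this combination that depends on $s$ is $2s$, and it multiplies a test of depth $0$. By (7), the coefficient of $n^{-k}$ for $c'$ is $O(L^4\alpha(m))$.

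By Case 1, some linear combination $c''$ of elementary tests of order $k$, independent of $s$, has leading coefficient $\alpha(m)\tilde h(m)$. Put
$$c^*=c'+K_1s^4c''$$
for a positive integer $K_1$. Since $s\le L$, Claim 2 gives, for $n\ge CL^2$,
$$\langle c^*\rangle=\kappa\Bigl(\sum_{e=k-1}^E\Gamma_e^*\,n^{-e}+O(L^{2E+6}n^{-E-1})\Bigr),\qquad|\Gamma_e^*|\le CL^{2E+4}\alpha(m).\tag{10}$$

If $m$ is diagonal with values $y$, then $L\le(k+2)s(1+|y|)$. We can thus fix $K_1$ so large that the contribution $K_1s^4\alpha(m)h(y)$ to $\Gamma_k^*$ exceeds that of $c'$ in absolute value by at least $\alpha(m)$. Together with (3), this yields two properties.

**(A)** If $m$ is not diagonal, then $\Gamma^*_{k-1}\le-\tau\alpha(m)/(2k)$.

**(B)** If $m$ is diagonal with values $y$, then $\Gamma_{k-1}^*=0$. Moreover, $\Gamma_k^*\ge\alpha(m)$ if $f(y)=0$, and $\Gamma_k^*\le-\alpha(m)$ otherwise.

**Claim 3.** *If $f$ has no root in $\mathbb N^\nu$, then $\langle c^*\rangle\le Cs^{F+4}(n+L)^{-E}$ for all $n$ and $m$.*

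*Proof.* Let $C_1\ge1$ be a sufficiently large computable constant.

Suppose $n\ge C_1L^{2E+6}$. By (A) and (B), the first nonzero coefficient in (10) is at most $-\alpha(m)/C$. Its term dominates the later ones, so the sum in (10) is negative. The error term is at most $n^{-E}$. Since $\kappa\le1$ and $n\ge L$, we get $\langle c^*\rangle\le2^E(n+L)^{-E}$.

Suppose $n<C_1L^{2E+6}$. Then $(n+L)^E\le CL^F$. Also, $L\le(k+2)s(1+|m|)$. By Claim 1,
$$|\langle c^*\rangle|\le Cs^4(1+|m|)^{-F}\le Cs^{F+4}L^{-F}\le Cs^{F+4}(n+L)^{-E}.$$

None of these constants requires knowing whether $f$ has a root. ∎

### Step 5: The penalty

Let $c^\circ(u,x)=x^{2k+2}$ for $1\le u\le4gF$, and let $c^\circ(u,x)=0$ otherwise.

**Claim 4.** *For $(n,m)\ne0$, we have $\langle c^\circ\rangle\ge(n+L)^{-E}/C$. For fixed $s$ and $m$, we have $\langle c^\circ\rangle=o(n^{-k-1})$ as $n\to\infty$.*

*Proof.* Put $Z=n+L$, and pick a step of positive multiplicity. Consider the event that its signs sum to $1$ or $2$, while the signs of every other step sum to $0$ or $1$. On this event, $1\le U\le2g(d+1)\le4gF$. For uniform signs, the event has probability at least $Z^{-d-1}/2$.

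For $x\in[1/(2Z),1/Z]$, every sign pattern has at least $(1-1/Z)^Z\ge1/4$ times its uniform probability. On this interval, the density of $X$ is at least $(1-s/Z^2)/2\ge1/4$. Hence
$$\langle c^\circ\rangle\ge\frac1{32}(2Z)^{-2k-3}Z^{-d-1}\ge Z^{-E}/C.$$

For the second assertion, fix $s$ and $m$ and allow constants to depend on them. If $1\le U\le4gF$, the sum of the signs attached to $v_0$ is bounded in absolute value by some $j_0$ independent of $n$. Given $X=x$, this has probability $O((1-x^2)^{(n-j_0)/2})$. Therefore
$$\langle c^\circ\rangle=O\Bigl(\int_{\mathbb R}x^{2k+2}\exp\bigl(-(n-j_0)x^2/2\bigr)\,dx\Bigr)=O(n^{-k-3/2}).\qquad∎$$

### Step 6: Completing the proof

Let $c_s$ be
$$c^*-K_2\,s^{F+4}c^\circ,$$
multiplied by a positive common denominator that does not depend on $s$. Here $K_2$ is an integer larger than the product of the constants in Claims 3 and 4.

The support and degree of $c_s$ are bounded independently of $s$, and its coefficients are $O(s^{F+4})$. So property 1 holds for a computable $K\ge F$.

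If $f$ has a root $y$, fix the diagonal vector $m$ with values $y$ and let $n\to\infty$. By (10) and (B), $n^{k+1}\langle c^*\rangle$ has a positive limit. By Claim 4, $n^{k+1}\langle c^\circ\rangle$ tends to zero. Thus $\langle c_s\rangle>0$ for large $n$, which is property 2.

If $f$ has no root, Claims 3 and 4 give $\langle c_s\rangle<0$ for every $(n,m)\ne0$. This is property 3, and Lemma 4 is proved. ∎
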